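\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{method}{Method}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\LCP}{\operatorname{LCP}}

\title{A Telescoping Proof of Convergence for the Relaxed Shifted
Matrix-Splitting Modulus-Based Iteration Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the convergence theorems of Sengar, Kumar and Deepmala
for the relaxed shifted matrix-splitting modulus-based method for linear
complementarity problems. The triangle inequality, applied to consecutive steps,
produces a telescoping sum, which shows that the iterates travel a finite
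distance. The same inequality gives uniqueness of the solution. The $P$-matrix
theorem, the AOR-type theorem, the explicit parameter intervals and the
$H_+$-matrix theorem each follow in a few lines. The solvability theory of
$P$-matrices, the regular splitting theorem, the inverse bound for $H$-matrices
and the monotonicity of the spectral radius are not needed. The only quoted
result is the convergence of the Neumann series.
\end{abstract}

\noindent\textbf{Keywords:} Linear complementarity problems, Modulus-based
method, Shifted splitting, Monotone matrix, Telescoping sum.

\smallskip
\noindent\textbf{MSC Classification:} 90C33, 65F10, 65F50

\section{Introduction}\label{sec1}

For a matrix $A\in\mathbb{R}^{n\times n}$ and a vector $q\in\mathbb{R}^n$, the
linear complementarity problem $\LCP(q,A)$ asks for $z\in\mathbb{R}^n$ with
\begin{equation}\label{eq:lcp}
 z\ge0,\qquad w=Az+q\ge0,\qquad z^Tw=0 .
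\end{equation}
Its theory and applications are described in \cite{CPS}.

Modulus methods encode both $z$ and $w$ in one unconstrained vector. They
originate with van Bokhoven \cite{vB}, and Bai \cite{Bai} combined them with
matrix splittings. Cvetkovi\'c, Hadjidimos and Kosti\'c \cite{CHK} studied the
parameters of the accelerated overrelaxation (AOR) version, and Kumar, Deepmala
and Das \cite{KDD} added a fixed shift to the splitting. Many other variants are
surveyed in \cite{Review}.

Recently, Sengar, Kumar and Deepmala \cite{SKD} introduced a method with two
adjustable shifts. Their main result is its global convergence, which is stated
in four theorems: under a spectral condition for $P$-matrices, under an AOR-type
condition, on explicit parameter intervals, and under a weighted condition for
$H_+$-matrices. Their proof takes the customary route. A solution is obtained
from the theory of $P$-matrices, and the error is bounded by the powers of a
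nonnegative iteration matrix. The spectral radius of that matrix is then
estimated through a chain of comparison theorems.

In this paper, we avoid this route by adding the estimates for the individual
steps instead of composing them. The vectors $\delta_k=|x^{(k+1)}-x^{(k)}|$
satisfy
\[
 Z\delta_k\le Q(\delta_{k-1}-\delta_k),\qquad Q\ge0,
\]
where $Z$ is the very matrix that the hypothesis of each theorem controls. The
right-hand side telescopes, so $\sum_k\delta_k$ converges as soon as
$Z^{-1}\ge0$.

The ingredients have classical sources. Telescoping the step lengths of an
iteration is the idea behind Caristi's fixed-point condition \cite{Caristi}; see
\cite{PS} for vector-valued versions of it and of the contraction principle.
Bounded partial sums also underlie a standard proof of the regular splitting
theorem \cite{OR}. Successive differences were used for complementarity problems
by Ahn \cite{Ahn}, and for absolute value equations by Rohn, Hooshyarbakhsh and
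Farhadsefat \cite{RHF} and by Luo et al.\ \cite{Luo}. The multiplier $R$ below is
borrowed from \cite{RHF}. The saving made here comes from summing the implicit
inequality before any iteration matrix has been formed.

Our contributions are the following.
\begin{enumerate}
\item Theorems 4.1--4.4 of \cite{SKD} are proved at full strength from one
elementary lemma. They keep their numbers here.
\item Existence and uniqueness of the solution are obtained along with
convergence, so the $P$-matrix, $H_+$-matrix and $H$-matrix hypotheses of these
theorems can be deleted.
\item The two families of parameter intervals are reduced to one scalar
inequality.
\end{enumerate}

Section~\ref{sec2} fixes the notation, and Section~\ref{sec3} recalls the method.
The proofs are in Section~\ref{sec4}. Section~\ref{sec5} compares them with
earlier arguments, and Section~\ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

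All matrices are real and of order $n$. Inequalities, minima and absolute values
are taken entrywise, and $\rho$ is the spectral radius. We write $A=D-L-U$ with
$D$ diagonal, $L$ strictly lower triangular and $U$ strictly upper triangular.

\begin{definition}
The comparison matrix $\langle X\rangle$ of $X=(x_{ij})$ has diagonal entries
$|x_{ii}|$ and off-diagonal entries $-|x_{ij}|$.
\end{definition}

The triangle inequality in each row gives
\begin{equation}\label{eq:tri}
 \langle X\rangle\,|u|\le|Xu|\qquad(u\in\mathbb{R}^n).
\end{equation}

\begin{definition}
A matrix $Z$ is monotone if $Zu\ge0$ implies $u\ge0$.
\end{definition}

Equivalently, $Z$ is nonsingular and $Z^{-1}\ge0$. To see this, apply the
definition to $\pm u$ with $Zu=0$, and then to the columns of $Z^{-1}$; the
converse is immediate.

\begin{definition}
A nonsingular $M$-matrix is a monotone matrix with nonpositive off-diagonal
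entries. If $\langle X\rangle$ is such a matrix, then $X$ is an $H$-matrix, and
it is an $H_+$-matrix when its diagonal is also positive. A $P$-matrix is a
matrix whose principal minors are all positive.
\end{definition}

\begin{lemma}[Neumann series, see \cite{HJ}]\label{lem:neumann}
If $s>\rho(H)$, then $(sI-H)^{-1}=\sum_{j\ge0}s^{-j-1}H^j$. In particular, if
also $H\ge0$, then $sI-H$ is monotone.
\end{lemma}

The modulus substitution \cite{vB,Bai} is recalled with its proof.

\begin{lemma}\label{lem:modulus}
Let $\gamma>0$ and let $\Omega$ be a positive diagonal matrix. Then
$x\mapsto\gamma^{-1}(|x|+x)$ maps the solutions of
\begin{equation}\label{eq:modulus}
 (A+\gamma\Omega)x=(\gamma\Omega-A)|x|-\gamma q
\end{equation}
bijectively onto the solutions of $\LCP(q,A)$.
\end{lemma}

\begin{proof}
Up to positive factors, $z=\gamma^{-1}(|x|+x)$ and $w=\Omega(|x|-x)$ are the
positive and negative parts of $x$. Hence $x\mapsto(z,w)$ is a bijection from
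$\mathbb{R}^n$ onto the pairs with $z,w\ge0$ and $z^Tw=0$.
Equation~\eqref{eq:modulus} reads $\gamma(Az+q-w)=0$.
\end{proof}

\section{Relaxed Shifted Matrix-Splitting Modulus-Based Iteration
Method}\label{sec3}

Fix a splitting $A=M-N$, arbitrary shift matrices $\Omega_1,\Omega_2$, a positive
diagonal matrix $\Omega_4$ and a number $\gamma>0$. As in \cite{SKD}, put
\[
 B=M+\Omega_1-\Omega_2+\gamma\Omega_4,\qquad
 C=N+\Omega_1-\Omega_2,\qquad
 G=\gamma\Omega_4-A .
\]

\begin{method}[\cite{SKD}]\label{meth}
Given $x^{(0)}\in\mathbb{R}^n$, define $x^{(k+1)}$ and $z^{(k)}$ for $k\ge0$ by
\begin{equation}\label{eq:method}
 Bx^{(k+1)}=Cx^{(k)}+G|x^{(k)}|-\gamma q,\qquad
 z^{(k)}=\gamma^{-1}\bigl(|x^{(k)}|+x^{(k)}\bigr).
\end{equation}
\end{method}

We call the method \emph{globally convergent} if $B$ is nonsingular,
$\LCP(q,A)$ has exactly one solution $z^*$, and, for every $x^{(0)}$, the
sequence $x^{(k)}$ converges and $z^{(k)}\to z^*$.

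The \emph{AOR-type method} is the special case in which $D=dI$ with $d>0$ and
\begin{equation}\label{eq:aor}
 M=\frac1\alpha(D-\beta L),\quad N=M-A,\quad
 \Omega_1=\phi_1I,\quad \Omega_2=\phi_2L,\quad \gamma\Omega_4=D,
\end{equation}
where $\alpha>0$ and $\beta,\phi_1,\phi_2\in\mathbb{R}$. These four parameters
enter only through
\[
 \sigma=\frac d\alpha+\phi_1,\qquad y=\frac\beta\alpha+\phi_2 .
\]
Indeed, $M+\Omega_1-\Omega_2=\sigma I-yL$, and so
\begin{equation}\label{eq:BCG}
 B=(\sigma+d)I-yL,\qquad C=(\sigma-d)I+(1-y)L+U,\qquad G=L+U .
\end{equation}

\section{Convergence Analysis}\label{sec4}

We begin with the telescoping lemma, which contains the whole convergence
argument. The four theorems then follow by taking $R=B^{-1}$ or $R=I$.

\begin{lemma}\label{lem:key}
For a matrix $R$, put $Q=|RC|+|RG|$ and $Z=\langle RB\rangle-Q$. If $Z$ is
monotone, then Method~\ref{meth} is globally convergent.
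\end{lemma}

\begin{proof}
If $Bu=0$, then $Z|u|\le\langle RB\rangle|u|\le0$ by \eqref{eq:tri}, so $u=0$.
Thus $B$ is nonsingular, and $x^{(k+1)}=F(x^{(k)})$ for the continuous map
$F(x)=B^{-1}(Cx+G|x|-\gamma q)$. For any $x,x'$ we have
\[
 RB\bigl(F(x)-F(x')\bigr)=RC(x-x')+RG(|x|-|x'|).
\]
By \eqref{eq:tri} and $\bigl||x|-|x'|\bigr|\le|x-x'|$, this gives
\begin{equation}\label{eq:basic}
 (Z+Q)\,|F(x)-F(x')|\le Q\,|x-x'| .
\end{equation}
Hence $\delta_k=|x^{(k+1)}-x^{(k)}|$ satisfies
$Z\delta_k\le Q(\delta_{k-1}-\delta_k)$ for $k\ge1$. Summing and multiplying by
$Z^{-1}\ge0$, we get
\begin{equation}\label{eq:sum}
 \delta_1+\dots+\delta_m\le Z^{-1}Q(\delta_0-\delta_m)\le Z^{-1}Q\,\delta_0
 \qquad(m\ge1).
\end{equation}
So $\sum_k(x^{(k+1)}-x^{(k)})$ converges absolutely, and $x^{(k)}$ tends to a
fixed point $x^*$ of $F$. For any fixed point $x'$, \eqref{eq:basic} gives
$Z|x^*-x'|\le0$, so $x'=x^*$.

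Since $B-C=A+\gamma\Omega_4$, the equation $F(x)=x$ is \eqref{eq:modulus} with
$\Omega=\Omega_4$. By Lemma~\ref{lem:modulus},
$\lim_kz^{(k)}=\gamma^{-1}(|x^*|+x^*)$ is the only solution of $\LCP(q,A)$.
\end{proof}

The next three theorems are stated in \cite{SKD} with the additional hypothesis
that $A$ is a $P$-matrix.

\begin{theorem}\label{thm:general}
If $B$ is nonsingular and $T=|B^{-1}C|+|B^{-1}G|$ satisfies $\rho(T)<1$, then
Method~\ref{meth} is globally convergent.
\end{theorem}

\begin{proof}
Take $R=B^{-1}$ in Lemma~\ref{lem:key}. Then $Z=I-T$, which is monotone by
Lemma~\ref{lem:neumann}.
\end{proof}

\begin{theorem}\label{thm:aor}
Put $s=|\sigma+d|-|\sigma-d|$ and $r=|y|+1+|1-y|$; these are the numbers
$s_{\alpha,\beta}$ and $r_{\alpha,\beta}$ of \cite{SKD}. If
$s>\rho(r|L|+2|U|)$, then the AOR-type method is globally convergent.
\end{theorem}

\begin{proof}
Take $R=I$ in Lemma~\ref{lem:key}. The matrices $I$, $L$, $U$ have disjoint
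supports, so \eqref{eq:BCG} gives $Z=sI-(r|L|+2|U|)$. This is monotone by
Lemma~\ref{lem:neumann}.
\end{proof}

For the explicit intervals, let $\kappa=\rho(|L|+|U|)$. The pair $(|L|,|U|)$ has
the \emph{spectral-scaling property} if
\begin{equation}\label{eq:scaling}
 \rho(a|L|+b|U|)=\sqrt{ab}\,\rho(|L|+|U|)\qquad\text{for all }a,b>0 .
\end{equation}
This property is a hypothesis of the next theorem. For completeness, we verify it
in the two situations listed in \cite{SKD}. The argument is the one used there,
and goes back to Young's theory of consistently ordered matrices \cite{Young}.

\begin{lemma}\label{lem:scaling}
Property \eqref{eq:scaling} holds in each of the following situations.
\begin{enumerate}
\item There are integers $\ell_1,\dots,\ell_n$ with $\ell_i-\ell_j=1$ whenever
$L_{ij}\ne0$, and $\ell_i-\ell_j=-1$ whenever $U_{ij}\ne0$.
\item For some common partition, $|L|$ and $|U|$ are block upper triangular and
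each pair of corresponding diagonal blocks has property \eqref{eq:scaling}.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first situation, $V=\operatorname{diag}\bigl((a/b)^{\ell_i/2}\bigr)$
satisfies $V^{-1}(a|L|+b|U|)V=\sqrt{ab}\,(|L|+|U|)$. In the second, each spectral
radius in \eqref{eq:scaling} is the maximum of those of the diagonal blocks.
\end{proof}

\begin{theorem}\label{thm:interval}
Assume \eqref{eq:scaling} and $0<\kappa<d$. The AOR-type method is globally
convergent in each of the following cases:
\begin{enumerate}
\item $\kappa-\dfrac d\alpha<\phi_1<d\Bigl(1-\dfrac1\alpha\Bigr)$ \ and \
$1-\dfrac{(d/\alpha+\phi_1)^2}{\kappa^2}-\dfrac\beta\alpha<\phi_2<
\dfrac{(d/\alpha+\phi_1)^2}{\kappa^2}-\dfrac\beta\alpha$;
\item $\phi_1\ge d\Bigl(1-\dfrac1\alpha\Bigr)$ \ and \
$1-\dfrac{d^2}{\kappa^2}-\dfrac\beta\alpha<\phi_2<
\dfrac{d^2}{\kappa^2}-\dfrac\beta\alpha$.
\end{enumerate}
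\end{theorem}

\begin{proof}
Put $\nu=\min\{\sigma,d\}$, which is $\sigma$ in the first case and $d$ in the
second. Both cases say that $\nu>\kappa$ and
$1-\nu^2/\kappa^2<y<\nu^2/\kappa^2$. With $h=\max\{1,y,1-y\}$, this is the single
inequality
\begin{equation}\label{eq:one}
 \kappa\sqrt h<\nu .
\end{equation}
Now $s=2\nu$ because $\sigma,d>0$, and $r=1+\max\{1,|2y-1|\}=2h$. Therefore
$\rho(r|L|+2|U|)=2\kappa\sqrt h<s$, and Theorem~\ref{thm:aor} applies.
\end{proof}

The last theorem is stated in \cite{SKD} with the additional hypotheses that $A$
is an $H_+$-matrix and $B$ is an $H$-matrix.

\begin{theorem}\label{thm:weighted}
If $(|C|+|G|)v<\langle B\rangle v$ for some vector $v>0$, then
Method~\ref{meth} is globally convergent.
\end{theorem}

\begin{proof}
Take $R=I$ in Lemma~\ref{lem:key}. Then $Zv>0$ and the off-diagonal entries of
$Z$ are nonpositive, so the usual minimum principle applies. Let $Zu\ge0$, and
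let $t=\min_ju_j/v_j$ be attained at $i$. The vector $u-tv$ is nonnegative and
vanishes at $i$, so $(Z(u-tv))_i\le0$. Hence $t(Zv)_i\ge(Zu)_i\ge0$, which gives
$t\ge0$ and $u\ge0$. Thus $Z$ is monotone.
\end{proof}

The corollary on $H$-compatible splittings \cite[Corollary 4.2]{SKD} also comes
directly from the lemma.

\begin{corollary}\label{cor}
Let $A=D-E$ be an $H_+$-matrix. Suppose that $\widehat M=M+\Omega_1-\Omega_2$ has
a positive diagonal and that $\langle A\rangle=\langle\widehat M\rangle-|C|$.
Then Method~\ref{meth} is globally convergent if $\gamma\Omega_4\ge D$, or if
$\gamma\Omega_4\le D$ and $\langle A\rangle+2\gamma\Omega_4-D-|E|$ is a
nonsingular $M$-matrix.
\end{corollary}

\begin{proof}
Since $\langle B\rangle=\langle\widehat M\rangle+\gamma\Omega_4$, the choice
$R=I$ gives $Z=\langle A\rangle+\gamma\Omega_4-|\gamma\Omega_4-D|-|E|$. This
equals $2\langle A\rangle$ in the first case and
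$\langle A\rangle+2\gamma\Omega_4-D-|E|$ in the second. In each case it is
monotone by hypothesis.
\end{proof}

\begin{remark}
None of the conditions above involves $q$, so each of them makes $\LCP(q,A)$
uniquely solvable for all $q$. This property characterizes $P$-matrices
\cite{STW,CPS}. The deleted $P$-matrix hypothesis is therefore a consequence of
the remaining ones, and never has to be checked.
\end{remark}

\begin{remark}
Linear convergence is not lost by summing. Starting \eqref{eq:sum} at step $k$
gives
\[
 |x^*-x^{(k+1)}|\le\sum_{j>k}\delta_j\le Z^{-1}Q\,\delta_k .
\]
With $c=\|Z^{-1}Q\|_1$ and $t_k=\sum_{j\ge k}\|\delta_j\|_1$, it follows that
$t_{k+1}\le c\,(t_k-t_{k+1})$. Hence
$\|x^*-x^{(k)}\|_1\le t_k\le\bigl(c/(1+c)\bigr)^kt_0$.
\end{remark}

\section{Comparative Analysis}\label{sec5}

\subsection{Comparison with the Original Proof}

Table~\ref{tab} lists the tools on which the proofs in \cite{SKD} depend,
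directly or through an earlier theorem. Those marked ``not used'' are neither
quoted nor reproved here. The modulus substitution and the spectral-scaling
property play the same role in both papers.

\begin{table}[ht]
\centering\small
\caption{Tools behind Theorems 4.1--4.4. Lemma numbers in the first column are
those of \cite{SKD}.}\label{tab}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Tool & Needed in \cite{SKD} for & Here\\
\midrule
Unique solvability of the LCP for $P$-matrices & 4.1--4.4 & not used\\
Every $H_+$-matrix is a $P$-matrix & 4.4 & not used\\
$|X^{-1}|\le\langle X\rangle^{-1}$ for $H$-matrices (Lemma 2.2) & 4.2--4.4
 & not used\\
Regular splitting theorem (Lemma 2.3) & 4.2--4.4 & not used\\
Monotonicity of the spectral radius (Lemma 2.5) & 4.2--4.4 & not used\\
Decay of powers, test for $sI-H$ (Lemmas 2.1, 2.4) & 4.1--4.4 & Neumann series\\
Positive-vector test for $M$-matrices (Lemma 2.6) & 4.4
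 & one direction, proved\\
Two three-way case distinctions & 4.3 & inequality \eqref{eq:one}\\
\bottomrule
\end{tabular}
\end{table}

The proofs of Theorems 4.2 and 4.4 in \cite{SKD} also reach the monotone matrix
$Z=\langle B\rangle-Q$, with $Q=|C|+|G|$. From there they must still establish
\[
 \rho(T)\le\rho(|B^{-1}|Q)\le\rho(\langle B\rangle^{-1}Q)<1
\]
and then invoke Theorem 4.1, which rests on the solvability theorem. The sum
\eqref{eq:sum} replaces all of these steps.

\subsection{Comparison with Other Arguments}

A second established route scales the matrices to strict diagonal dominance and
bounds the maximum norm of the iteration matrix. In \cite{LWL}, for example, this
uses a solvability theorem, the inverse bound for $H$-matrices, the existence of
the scaling, and a row-sum estimate for $\|X^{-1}Y\|_\infty$.
Lemma~\ref{lem:key} needs neither a scaling nor a norm.

The closest arguments are those based on successive differences, which, like ours,
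construct the solution. Ahn's criterion \cite{Ahn} is a bound on the spectral
radius of an iteration matrix. Luo et al.\ \cite{Luo} derive such a bound from an
$M$-matrix hypothesis, by means of inverse comparison matrices and the
convergence theorem for $M$-splittings. Similarly, Theorem~\ref{thm:general}
could be deduced by quoting the vector-valued contraction principle of Perov (see
\cite{OR,PS}). That would leave the convergence proof inside the citation, and
the other three theorems would still require the spectral estimates above.
Lemma~\ref{lem:key} covers all four with an argument of about the length of a
proof of that principle.

\section{Conclusions and Future Work}\label{sec6}

The four convergence theorems of \cite{SKD} have been derived from the triangle
inequality and one telescoping sum. The proof constructs the solution, needs no
matrix-class hypothesis on $A$, and describes the admissible shifts by the single
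condition
\[
 \kappa\sqrt{\max\{1,\,y,\,1-y\}}<\min\{\sigma,d\}.
\]
No larger parameter region is claimed. Since summation is insensitive to a shift
of the index, it would be natural to apply the same argument to two-sweep and
double-splitting methods, in which a step depends on several earlier iterates.

\end{document}
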